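# Pairwise decompositions of polynomial dynamical systems and convergent sum-of-squares relaxations with two-variable multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlosser and Korda showed that the region of attraction, the maximum positively invariant set and the global attractor have convergent sum-of-squares (SOS) approximations with multipliers in $\omega$ variables, where $\omega$ is the dimension of the largest subsystem. For a path, a cycle, or a constraint coupling all states, $\omega$ is the full dimension. In this paper we replace $\omega$ by $2$, for every polynomial system and every compact basic semialgebraic constraint set. The multipliers are quadratic, so all semidefinite blocks have size at most $3$. For data of fixed degree, the $k$-th program has size linear in $k$ and in the size of the data. The approximations converge from the outside in Hausdorff distance and in Lebesgue measure, with a bound on the constraint violation that does not involve the dimension. They are intersections of superlevel sets, described by one linear matrix inequality or by an explicit list of quadratic inequalities. We show that the descriptions used in earlier subsystem methods cannot achieve this. If one insists on one program and one polynomial per constraint, we show that $\omega$ can still be replaced by a coordinate-free rank $\rho\le\omega$ for the invariant set and the attractor.

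**Keywords:** nonlinear systems, sparsity, decomposition, invariant sets, semidefinite programming, sum-of-squares

## 1 Introduction

The region of attraction (ROA), the maximum positively invariant (MPI) set and the global attractor (GA) describe the safe and the long-term behaviour of a constrained dynamical system. For polynomial data, they can be approximated from the outside by hierarchies of semidefinite programs (SDPs) [2, 3, 4]. At degree $k$ in dimension $n$, these programs contain matrices of size $\binom{n+k/2}{n}$, which confines them to small $n$.

Building on [5], Schlosser and Korda [1] decomposed all three sets along *subsystems*, that is, groups of states that evolve independently of the remaining ones. Their main result [1, Theorems 1 and 2, Corollary 1] gives a hierarchy that converges in Lebesgue measure and whose multipliers have at most $\omega$ variables. Here $\omega$ is the largest number of predecessors of a node in a graph that records the couplings in the dynamics and in the constraints. Paths and cycles have $\omega=n$. Their treatment and a coordinate-free formulation are both left open in [1].

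We give up the requirement that the pieces evolve independently. Our pieces are pairs of states, which share finitely many moments. The contributions are the following.

(i) With no assumption on the sparsity graph or on the coupling in the constraints, the ROA, MPI set and GA have convergent outer approximations in which every SOS multiplier is a **quadratic polynomial in at most two variables** (Theorems 1 and 2). Only the number of blocks grows along the hierarchy, and it grows linearly.

(ii) Convergence holds in Hausdorff distance as well as in measure. On a fixed horizon, every point accepted at level $k$ satisfies the constraints up to $O(1/k)$. For normalized data the constant is independent of $n$.

(iii) The same accuracy is reached by a finite list of explicit quadratic inequalities. For paths and cycles with local constraints, its length at a given level is linear in $n$ (Theorem 3).

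(iv) For the MPI set and the GA, a hierarchy with one SDP and one polynomial per constraint converges with $\omega$ replaced by an observability rank $\rho\le\omega$ (Theorem 4). It can happen that $\rho\le 2$ while $\omega=n$.

The idea behind (i) is that a moment relaxation started at a single point has zero variance. Inequalities in two variables suffice to keep the variance small, so the means must follow the true solution.

There is a price. In [1], one SDP per subsystem returns the whole approximation. In (i), one SDP tests a point or a box, and the approximation is the intersection over all certificates. Proposition 2 shows that some change of this kind is necessary. On a path, sets of the form produced in [1] cannot converge if their pieces have fewer than $n/2$ variables.

The closest earlier work besides [1] is [6], which uses additive certificates on chains and gives up convergence. Term sparsity [7] recovers the dense bounds once its blocks have grown to those given by the sign symmetries. Splitting of time and space was introduced in [8], where convergence is proved as the degree tends to infinity. We split only time within each SDP, and we never raise the degree. For static problems, coupling constraints are treated in [9], with blocks governed by a treewidth.

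Our variance estimate is a finite-dimensional relative of weak–strong uniqueness for measure-valued solutions [10]. In (iii), the covering by boxes is as in simulation-based verification [11], and the weights come from propagation bounds of Lieb–Robinson type [12]. The rank in (iv) is classical [13]. See [14] for exact linear reductions and [15] for a coordinate-free notion of subsystem. The new part of (iv) is the convergent hierarchy of the corresponding size.

### 1.1 Applications

Feedback is what makes $\omega$ large. Meshed power grids, platoons with two-way coupling and discretized reaction–diffusion equations typically have strongly connected sparsity graphs. A bound on the total energy has the same effect, even for decoupled dynamics. Polynomial models of all these systems are covered here.

## 2 Notation

We write $B=[-1,1]^n$, and $\lambda$ for the Lebesgue measure. A box is a product of compact intervals, possibly a single point. For $F\in\mathbb R[x]$, $\|F\|$ is the sum of the absolute values of its coefficients, and $\operatorname{var}(F)$ is the set of indices of its variables. The space of separable quadratics is
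$$V=\operatorname{span}\{1,x_i,x_i^2:\ 1\le i\le n\}.$$
A maximum over the empty set is $0$.

## 3 Pairwise decomposition

We consider the system
$$\dot x=f(x),\qquad x\in\mathbb R^n,$$
with local flow $\varphi_t$, and we put $Lv=\nabla v\cdot f$. Its sparsity graph has an edge from $x_j$ to $x_i$ if $j\in\operatorname{var}(f_i)$.

**Assumption 1.** The constraint set and the target set are
$$X=\{x\in B: p_l(x)\ge0,\ l\le m\},\qquad X_{\mathrm T}=\{x\in X: q_l(x)\ge 0,\ l\le m'\}.$$
All $f_i,p_l,q_l$ are polynomials of degree at most $d\ge1$ and norm at most $1$. Their total number of terms is $N$.

Every polynomial system with compact basic semialgebraic constraints takes this form after rescaling the states, the constraints and time. For networks with uniformly bounded local data, the scaling does not depend on $n$. When comparing with [1], we assume that each constraint polynomial involves only the states of one of the subsystems used there.

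Let $B'=(1+1/d)B$. Since $d(1+1/d)^{d-1}\le 3d$, each $F\in\{f_i,p_l,q_l\}$ satisfies
$$|F(x)-F(y)|\le 3d\max_{j\in\operatorname{var}(F)}|x_j-y_j|\qquad\text{for }x,y\in B'. \tag{1}$$

### 3.1 Pairwise functionals

Write every monomial as $x_{j_1}\cdots x_{j_r}$ with $j_1\le\dots\le j_r$.

**Definition 1 (Words and triples).** The *words* of the system are:

1. $(j_1,\dots,j_r)$, for each monomial of some $p_l$ or $q_l$;
2. $(j_1,\dots,j_r,i)$, for each $i$ and each monomial of $f_i$;
3. $(i,i)$, for each $i$.

A word $(i_1,\dots,i_r)$ and two positions $s<u$ give the *triple* $(x_{i_1}\cdots x_{i_{s-1}},\,i_s,\,i_u)$. The set of all triples is $\mathcal T$.

Thus $|\mathcal T|\le n+\binom{d+1}{2}N$.

**Definition 2 (Pairwise cone).** The cone $Q$ consists of the polynomials
$$\sum_{(g,i,j)\in\mathcal T}\Big[(1+g)\,\sigma^+_{gij}(x_i,x_j)+(1-g)\,\sigma^-_{gij}(x_i,x_j)\Big]+\sum_i c_i(1-x_i^2)+\sum_l c_l'\,p_l, \tag{2}$$
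where the $\sigma^\pm_{gij}$ are SOS polynomials of degree at most two and $c_i,c_l'\ge0$. The cone $Q_{\mathrm T}$ is obtained by adding nonnegative multiples of the $q_l$.

Elements of $Q$ are nonnegative on $X$, and elements of $Q_{\mathrm T}$ are nonnegative on $X_{\mathrm T}$.

Let $W$ be the span of the monomials $ee'$ and $gee'$, where $(g,i,j)\in\mathcal T$ and $e,e'\in\{1,x_i,x_j\}$. Taking the last two positions of each word shows that $W$ contains $V$ and all $p_l$, $q_l$, $f_i$ and $x_if_i$. Hence it contains $Q_{\mathrm T}$ and $LV$. A *pairwise functional* is a linear functional on $W$ that is nonnegative on $Q$.

We will use the identity
$$\tfrac12(e^2+e'^2)\mp g\,ee'=\tfrac14(1+g)(e\mp e')^2+\tfrac14(1-g)(e\pm e')^2. \tag{3}$$
Its right-hand side lies in $Q$ whenever $(g,i,j)\in\mathcal T$ and $e,e'$ are affine in $(x_i,x_j)$.

**Lemma 1.** For $F\in W$ we have $\|F\|\pm F\in Q$. Hence $1$ is an interior point of $Q$ in $W$, and $|\ell(F)|\le\ell(1)\|F\|$ for every pairwise functional $\ell$.

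*Proof.* Let $(g,i,j)\in\mathcal T$ and $e,e'\in\{1,x_i,x_j\}$. Adding $\frac12(1-e^2)+\frac12(1-e'^2)$ to (3) gives $1\mp gee'\in Q$. Taking $\sigma^+=\sigma^-$ in (2) shows that $\frac12(e\mp e')^2\in Q$, and the same addition gives $1\mp ee'\in Q$. Now sum over the terms of $F$. ∎

For a pairwise functional with $\ell(1)=1$, define its mean $y$ by $y_i=\ell(x_i)$, and put $\operatorname{Var}_i(\ell)=\ell((x_i-y_i)^2)\ge0$. By Lemma 1, $y\in B$. Such a functional need not come from a measure. Nevertheless, if its variances are small, it acts on the data almost as evaluation at $y$.

**Lemma 2.** For such $\ell$ and each $F\in\{f_i,p_l,q_l\}$,
$$|\ell(F)-F(y)|\le\frac{d^2}{2}\max_{j\in\operatorname{var}(F)}\operatorname{Var}_j(\ell). \tag{4}$$
Moreover,
$$|\ell((x_i-y_i)f_i)|\le d\max_{j\in\operatorname{var}(f_i)\cup\{i\}}\operatorname{Var}_j(\ell). \tag{5}$$

*Proof.* Put $\delta_j=x_j-y_j$. By (3), every triple $(g,i,j)$ satisfies
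$$|\ell(g\,\delta_i\delta_j)|\le\tfrac12\big(\operatorname{Var}_i(\ell)+\operatorname{Var}_j(\ell)\big). \tag{6}$$
Let $x^\kappa=x_{j_1}\cdots x_{j_r}$ be a monomial of $F$, and let $g_s=x_{j_1}\cdots x_{j_{s-1}}$. Telescoping gives
$$x^\kappa-y^\kappa=\sum_{u=1}^r g_u\,\delta_{j_u}\prod_{t>u}y_{j_t}. \tag{7}$$
If $F=f_i$, multiply (7) by $\delta_i$ and apply $\ell$. We have $\ell(\delta_i)=0$ and $|y_j|\le1$, and each $(g_u,j_u,i)$ is a triple. So (6) and $\|f_i\|\le1$ give (5).

For (4), expand each $g_u$ in (7) in the same way:
$$x^\kappa-y^\kappa=\sum_u\delta_{j_u}\prod_{t\ne u}y_{j_t}+\sum_{s<u}g_s\,\delta_{j_s}\delta_{j_u}\prod_{t>s,\ t\neq u}y_{j_t}.$$
The functional $\ell$ vanishes on the first sum. The second has at most $d^2/2$ terms, and (6) applies to each of them. ∎

### 3.2 Pairwise trajectories

Fix a horizon $T>0$ and an integer $k\ge1$, and put
$$h=T/k,\qquad \eta=12\,d^2\,h\,e^{10dT}. \tag{8}$$

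**Definition 3 (Pairwise trajectory).** A pairwise trajectory consists of

- linear functionals $\xi_0,\dots,\xi_k$ on $V$, with $\xi_0(1)=1$;
- pairwise functionals $\alpha_a,\beta_a$ for $1\le a\le k$, with sums $\nu_a=\alpha_a+\beta_a$;
- a linear functional $\nu_{k+1}$ on $W$ that is nonnegative on $Q_{\mathrm T}$,

such that for all $v\in V$ and $1\le a\le k$,
$$\nu_a(v)=\xi_{a-1}(v)+h\,\alpha_a(Lv),\qquad \xi_a(v)=\nu_a(v)+h\,\beta_a(Lv),\qquad \nu_{k+1}(v)=\xi_k(v). \tag{9}$$
It *starts in* a box $C$ if $\xi_0(v)\ge0$ for all $v\in V$ that are nonnegative on $C$. For $C=\{x\}$ this means $\xi_0(v)=v(x)$, and we say that it *starts at* $x$.

**Example 1.** Let $x(\cdot)$ be a solution that stays in $X$ on $[0,T]$ and ends in $X_{\mathrm T}$. Let $\xi_a$ be evaluation at $x(ah)$, let $\nu_{k+1}$ be evaluation at $x(T)$, and put
$$\alpha_a(F)=\int_0^1(1-s)F\big(x((a-1+s)h)\big)\,ds,\qquad \beta_a(F)=\int_0^1 s\,F\big(x((a-1+s)h)\big)\,ds.$$
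Integration by parts gives (9). So this is a pairwise trajectory starting at $x(0)$.

The next proposition is an approximate converse. Call $\theta\in[1,\infty)^n$ *admissible* if $\theta_j\le2\theta_i$ whenever $j\in\operatorname{var}(f_i)$. Only $\theta=(1,\dots,1)$ is needed before Section 5.2.

**Proposition 1.** Let $\eta\le1$, let $\theta$ be admissible, and put $J=\{i:\theta_i=1\}$. Let $C\subset B$ be a box whose $i$-th side has length at most $h\theta_i$, and suppose that a pairwise trajectory starts in $C$. Let $x\in C$ and $t_1\le T$ be such that $\varphi_t(x)$ exists and lies in $B'$ for $0\le t\le t_1$. Then for these $t$:

1. $|\varphi_t(x)_i|\le1+\eta/(4d)$ for $i\in J$;
2. $p_l(\varphi_t(x))\ge-\eta$ if $\operatorname{var}(p_l)\subset J$;
3. $q_l(\varphi_T(x))\ge-\eta$ if $t_1=T$ and $\operatorname{var}(q_l)\subset J$.

*Proof.* Taking $v=1$ in (9) gives $\xi_a(1)=\nu_a(1)=1$ throughout. Let $y_a\in B$ be the mean of $\nu_a$. Put $z_{a,i}=\xi_a(x_i)$ and $\alpha_{k+1}=0$. By (9),
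$$y_a-z_{a-1}=h\,\alpha_a(f),\qquad z_a-y_a=h\,\beta_a(f). \tag{10}$$
By Lemma 1, the maximum norms of these two vectors add up to at most $h$. Note that $h\le1$.

*Step 1: the variances stay small.* Put
$$U_{a,i}=\xi_a(x_i^2)-z_{a,i}^2,\qquad u_a=\max\{0,\max_i U_{a,i}/\theta_i\},\qquad s_a=\max_i \operatorname{Var}_i(\nu_a)/\theta_i .$$
Since the trajectory starts in $C$, we have $z_0\in C$. If $C$ has centre $c$ and half side lengths $r_i\le1$, then
$$U_{0,i}\le\xi_0((x_i-c_i)^2)\le r_i^2\le h\theta_i/2.$$
Hence $u_0\le h/2$.

For $1\le a\le k+1$, (9), (10) and Lemma 1 give
$$\operatorname{Var}_i(\nu_a)=U_{a-1,i}+2h\,\alpha_a(x_if_i)+z_{a-1,i}^2-y_{a,i}^2\le U_{a-1,i}+2h+h(2+h).$$
Therefore
$$s_a\le u_{a-1}+5h. \tag{11}$$

For $a\le k$ we have $\xi_a(v)-\xi_{a-1}(v)=h\,\nu_a(Lv)$. Using this with $v=x_i^2$ and $v=x_i$, we obtain
$$U_{a,i}-U_{a-1,i}=2h\,\nu_a\big((x_i-y_{a,i})f_i\big)+h\,(2y_{a,i}-z_{a,i}-z_{a-1,i})\,\nu_a(f_i).$$
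By (5) and admissibility, the first term is at most $4dh\,\theta_i s_a$. By (10), the second is at most $h^2$. Together with (11), this yields
$$u_a+\tfrac{11}2h\le(1+4dh)\big(u_{a-1}+\tfrac{11}2h\big).$$
Consequently
$$s_a\le s_*:=6h\,e^{4dT}\qquad\text{for }1\le a\le k+1. \tag{12}$$

*Step 2: the means follow the flow.* Write $|x|_\theta=\max_i|x_i|/\theta_i$. Let $z(t)$ be the piecewise affine curve with $z(ah)=z_a$, and put
$$E(t)=|\varphi_t(x)-z(t)|_\theta+h .$$
Then $E(0)\le2h$. On the $a$-th time interval, (10) gives $\dot z=\nu_a(f)$ and $|\varphi_t(x)-y_a|_\theta\le E(t)$. By (1), (4), (12) and admissibility,
$$|f(\varphi_t(x))-\dot z(t)|_\theta\le|f(\varphi_t(x))-f(y_a)|_\theta+|f(y_a)-\nu_a(f)|_\theta\le6d\,E(t)+d^2s_* .$$
Since $2h\le s_*/3$, Grönwall's inequality gives, for $t\le t_1$,
$$E(t)\le\Big(2h+\frac{d\,s_*}6\Big)e^{6dT}\le\frac d2\,s_*\,e^{6dT}=\frac{\eta}{4d}.$$

*Step 3: the constraints.* Claim 1 follows because $y_a\in B$. Let $\operatorname{var}(p_l)\subset J$. Since $\nu_a(p_l)\ge0$, (1) and (4) give
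$$p_l(\varphi_t(x))\ge p_l(y_a)-\tfrac34\eta\ge-\tfrac12d^2s_*-\tfrac34\eta\ge-\eta .$$
Claim 3 follows in the same way from $\nu_{k+1}(q_l)\ge0$ and $y_{k+1}=z(T)$. ∎

## 4 Decomposition of the ROA, the MPI set and the global attractor

**Definition 4.** The ROA $R_T$ is the set of $x$ with $\varphi_t(x)\in X$ on $[0,T]$ and $\varphi_T(x)\in X_{\mathrm T}$. The MPI set $M_+$ is the set of $x$ with $\varphi_t(x)\in X$ for all $t\ge0$. The GA $\mathcal A$ is the smallest compact set that attracts $M_+$ uniformly.

We use the known identity $\mathcal A=M_+\cap M_-$, where $M_-$ is the MPI set of $-f$; see [4] and [1, proof of Theorem 2].

To measure the error, let $R_T^\eta$ be the set of $x\in X$ whose solution exists on $[0,T]$ and satisfies
$$\|\varphi_t(x)\|_\infty\le1+\eta,\qquad p_l(\varphi_t(x))\ge-\eta,\qquad q_l(\varphi_T(x))\ge-\eta$$
for all $l$ and all $t\in[0,T]$. This set is compact by the Arzelà–Ascoli theorem. Our approximation is
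$$S_{k,T}=\{x\in X:\ \text{a pairwise trajectory starts at }x\}.$$
For $k\ge2$, let $S_k^+$ be this set for $X_{\mathrm T}=X$ and $T=T_k:=(\log k)/(20d)$. Let $S_k^-$ be the same set for $-f$.

**Theorem 1.** Let Assumption 1 hold.

1. If $\eta=12d^2Te^{10dT}/k\le1$, then
$$R_T\subset S_{k,T}\subset R_T^\eta . \tag{13}$$
2. The sets $S_{k,T}$, $S_k^+$ and $S_k^+\cap S_k^-$ contain $R_T$, $M_+$ and $\mathcal A$, respectively. As $k\to\infty$, they converge to these sets in Hausdorff distance, and the measure of the difference tends to zero. If the limit set is empty, its approximations are empty for large $k$.

*Proof.* Example 1 gives $R_T\subset S_{k,T}$ for all $k$ and $T$.

Let $x\in S_{k,T}$, and let $t_1\le T$ be the largest time up to which its solution stays in $B'$. Apply Proposition 1 with $\theta=(1,\dots,1)$ and $C=\{x\}$. By claim 1, $\varphi_{t_1}(x)$ lies in the interior of $B'$, so $t_1=T$. The three claims now give $x\in R_T^\eta$.

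For the second part, let compact sets $K_k$ decrease to $K$. Then $\lambda(K_k\setminus K)\to0$, and every open set containing $K$ eventually contains $K_k$. It therefore suffices to place each approximation, for large $k$, between its limit and such a sequence.

For the ROA, take $K_k=R_T^\eta$. For the MPI set, the choice $T=T_k$ gives $\eta_k=\frac35d\,(\log k)/\sqrt k$. This decreases to zero for $k\ge8$, while $T_k$ increases to infinity. So the sets $R_{T_k}^{\eta_k}$ decrease to $M_+$, and for large $k$,
$$M_+\subset R_{T_k}\subset S_k^+\subset R_{T_k}^{\eta_k}.$$
For the GA, intersect the sequences for $f$ and $-f$. ∎

**Remark 1.** The number $\eta$ does not depend on $n$, on the number of constraints, or on the graph. The pairs need not satisfy a running intersection property.

## 5 Sparse approximation via structured SDPs

### 5.1 Semidefinite programs with two-variable multipliers

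The linear program of [2] searches for a function $v(t,x)$ that decreases along solutions in $X$ and is nonnegative on $X_{\mathrm T}$ at time $T$. We take $v$ separable quadratic in $x$ and piecewise affine in $t$. Imposing the decrease at both ends of every time interval gives the following definition.

**Definition 5 (Certificate).** A certificate is a tuple $v_0,\dots,v_k\in V$ with
$$v_{a-1}-v_a-hLv_{a-1}\in Q,\qquad v_{a-1}-v_a-hLv_a\in Q\quad(1\le a\le k),\qquad v_k\in Q_{\mathrm T}. \tag{14}$$

**Lemma 3.** For every box $C$, exactly one of the following holds: some certificate has $v_0<0$ on $C$, or some pairwise trajectory starts in $C$.

*Proof.* Define $\xi_1,\dots,\xi_k$ by the middle equation of (9). Comparing the terms in each $v_a$ shows that the remaining equations of (9) hold if and only if
$$\xi_0(v_0)=\sum_{a=1}^k\Big[\alpha_a(v_{a-1}-v_a-hLv_{a-1})+\beta_a(v_{a-1}-v_a-hLv_a)\Big]+\nu_{k+1}(v_k) \tag{15}$$
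for all $v_0,\dots,v_k\in V$. If both alternatives held, the left side would be negative and the right side nonnegative.

Suppose that the first alternative fails. In $V\times W^{2k+1}$, consider the subspace of tuples formed by $-v_0$ and the $2k+1$ polynomials in (14), for arbitrary $v_0,\dots,v_k\in V$. It does not meet the open convex cone
$$\{v\in V: v>0\text{ on }C\}\times(\operatorname{int}Q)^{2k}\times\operatorname{int}Q_{\mathrm T},$$
which contains $(1,\dots,1)$ by Lemma 1.

By separation, some nonzero functional $(\xi_0,(\alpha_a,\beta_a)_a,\nu_{k+1})$ vanishes on the subspace and is nonnegative on the closure of the cone. This gives (15) and all the sign conditions. By (9), $\nu_a(1)=\xi_0(1)$ for all $a$. The functional is positive at the interior point $(1,\dots,1)$, so $\xi_0(1)>0$. Dividing by $\xi_0(1)$ gives a pairwise trajectory starting in $C$. ∎

**Theorem 2.** The approximations of Theorem 1 are given by
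$$S_{k,T}=\{x\in X:\ v_0(x)\ge0\text{ for every certificate}\}.$$
Every SOS multiplier in (14) has degree at most two and involves at most two variables. Both (14) and the conditions of Definition 3 are semidefinite feasibility problems with blocks of size at most $3$. Each has $O(k(n+d^2N))$ blocks, unknowns and equations.

*Proof.* The formula is Lemma 3 for $C=\{x\}$. Each of the $2k+1$ conditions in (14) is an identity of the form (2) in $W$, and $\dim W\le12|\mathcal T|$. It involves $2|\mathcal T|$ Gram matrices indexed by $\{1,x_i,x_j\}$ and at most $n+N$ nonnegative scalars. Dually, $\ell$ is nonnegative on $Q$ if and only if $\ell(1-x_i^2)\ge0$, $\ell(p_l)\ge0$, and all matrices $\big(\ell((1\pm g)ee')\big)_{e,e'\in\{1,x_i,x_j\}}$ are positive semidefinite. For $Q_{\mathrm T}$, add $\ell(q_l)\ge0$. ∎

The point $x$ enters Definition 3 only through $\xi_0$. Hence $S_{k,T}$ is cut out of $X$ by one linear matrix inequality in $(x_i,x_i^2)_{i\le n}$ and auxiliary unknowns. This inequality can be written down directly from the data.

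**Remark 2.** Small multipliers alone would mean little. Handelman's certificates on polytopes [16] have scalar multipliers, but their number grows combinatorially. In Theorem 2 the blocks are bounded and their number is linear.

### 5.2 Explicit outer approximations

We now select finitely many certificates. Let $\mathcal J$ consist of the sets $\operatorname{var}(p_l)$, $\operatorname{var}(q_l)$ and $\{i\}$ for $1\le i\le n$. For $J\in\mathcal J$, let $\operatorname{dist}(j,J)\in\mathbb N\cup\{\infty\}$ be the length of a shortest directed path from $x_j$ to a node indexed by $J$.

**Algorithm 1.** Input: $f$, $X$, $X_{\mathrm T}$, $T$ and $k$ with $\eta\le1$.

1. For each $J\in\mathcal J$, put $\theta_j^J=\min\{2^{\operatorname{dist}(j,J)},\,2/h\}$.
2. For each $J$, divide $B$ into boxes by cutting its $j$-th side into $\lceil2/(h\theta_j^J)\rceil$ equal parts.
3. For each box $C$, search for a certificate with $v_0\le-1$ on $C$. If there is one, keep its $v_0$.

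Output: $\hat S_{k,T}=\{x\in X: v_0(x)\ge0\text{ for every kept }v_0\}$.

Since $v_0$ is separable, the condition in step 3 reduces to nonnegativity of univariate quadratics on intervals. This adds $n$ blocks of size $2$ and $n$ scalars to (14).

**Theorem 3.** Theorem 1 remains true with $\hat S_{k,T}$ in place of $S_{k,T}$. Algorithm 1 solves at most
$$\sum_{J\in\mathcal J}\lceil2/h\rceil^{\,n_J},\qquad n_J=\big|\{j:\operatorname{dist}(j,J)<\log_2(2/h)\}\big|\le\omega,$$
independent SDPs, each of the size given in Theorem 2.

*Proof.* By Theorem 2, $R_T\subset S_{k,T}\subset\hat S_{k,T}$.

Let $x\in\hat S_{k,T}$ and $J\in\mathcal J$, and take a box $C$ of the $J$-th grid that contains $x$. No certificate is negative on $C$. Otherwise step 3 would be feasible after scaling, and it would have removed $x$. By Lemma 3, a pairwise trajectory starts in $C$.

The weight $\theta^J$ equals $1$ on $J$. It is admissible because $\operatorname{dist}(j,J)\le\operatorname{dist}(i,J)+1$ for $j\in\operatorname{var}(f_i)$. So Proposition 1 applies for every $J$, up to the largest time $t_1\le T$ for which the solution stays in $B'$. Claim 1 for the singletons gives $t_1=T$. Claims 2 and 3 for the other sets then give $x\in R_T^\eta$. This proves (13), and convergence follows as before.

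For the count, the $j$-th side is not cut when $2^{\operatorname{dist}(j,J)}\ge2/h$. Every other side is cut into at most $\lceil2/h\rceil$ parts. Finally, a subsystem containing $J$ contains all nodes at finite distance from $J$, so $n_J\le\omega$. ∎

Suppose that the in-degrees and the sizes $|J|$ are bounded. Then $n_J$ is bounded in terms of $h$, however large $\omega$ is. For a path or a cycle of nodes of bounded dimension, $n_J=O(\log(2/h))$. In that case the list has at most $(n+m+m')\,e^{O(\log^2(2/h))}$ entries.

### 5.3 Coordinate-free improvement

We now return to the form of approximation used in [1], where one SDP per piece returns one polynomial. In this subsection we assume that the inequalities $p_l\ge0$ imply $x\in B$. If necessary, append the constraints $(1\pm x_i)/2\ge0$.

Fix a constraint $p=p_l$ and put
$$u_a=\frac{L^ap}{a!\,d^a}\quad(a\ge0),\qquad A=\mathbb R[u_0,u_1,\dots]\subset\mathbb R[x].$$
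From $\|LF\|\le\deg(F)\|F\|$ and $\deg L^ap\le(a+1)d$, we get $\|u_a\|\le1$. Let $\rho_l$ be the transcendence degree of $A$. By the Jacobian criterion, it is the generic rank of the gradients $\nabla u_a$, that is, the observability rank of the output $p$ [13]. Put $\rho=\max_l\rho_l$.

**Remark 3.** Let $\psi:\mathbb R^n\to\mathbb R^r$ define a subsystem in arbitrary coordinates, meaning $D\psi\, f=\tilde f\circ\psi$. Suppose $p=\tilde p\circ\psi$, with all maps smooth. Then every $u_a$ factors through $\psi$, so $\rho_l\le r$. Thus $\rho\le\omega$, and no smooth subsystem that carries $p_l$ has dimension below $\rho_l$.

Give $u_a$ the weight $\max\{\deg u_a,a+1\}$. Let $A_k$ be the span of the products of the $u_a$ of total weight at most $k$, including the empty product. Let $\Sigma_k$ consist of the sums
$$\sigma+\sigma'p+\sum_a\sigma_a(1-u_a^2),$$
where each multiplier is a sum of squares of elements of some $A_r$, and $2r$ plus the weight of the factor it multiplies is at most $k$. We restrict the program of [3] to $A$:
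$$\inf\Big\{\int_Xw\,d\lambda:\ v,w\in A_k,\quad v-Lv,\ \ w,\ \ w-v-1\in\Sigma_k\Big\}. \tag{16}$$
Let $w_{l,k}$ come from a feasible point whose value is within $1/k$ of the infimum.

**Theorem 4.** The sets $G_k=\{x\in X:w_{l,k}(x)\ge1\text{ for all }l\}$ contain $M_+$, and $\lambda(G_k\setminus M_+)\to0$. Program (16) is an SDP with $O(k)$ blocks, each of size at most $\binom{\lfloor k/2\rfloor+\rho}{\rho}$.

*Proof.* See the Appendix. ∎

This is the block size of a system with $\rho$ states. Intersecting with the sets for $-f$ gives the same result for the GA. As in [1, 3], the integrals in the objective are assumed to be available.

## 6 Examples

The examples are written before the rescaling of Assumption 1.

### 6.1 Cycle structure

Take the Van der Pol oscillators of [1] with box constraints, and connect them in a ring:
$$\dot a_i=2b_i,\qquad \dot b_i=-0.8a_i-10(a_i^2-0.21)b_i+0.1\,a_{i-1},\qquad i\in\mathbb Z/r\mathbb Z .$$
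Here $\omega=n=2r$. For $r=26$, the degree-$8$ program of [1] has blocks of size $\binom{56}{4}=367\,290$.

After merging redundant terms, oscillator $i$ contributes to (2) only the SOS terms
$$\sigma(a_i,b_i),\qquad \sigma(a_{i-1},b_i),\qquad (1\pm a_i)\,\sigma^\pm(a_i,b_i),\qquad (1\pm a_i^2)\,\sigma^\pm(b_i).$$
So each condition in (14) has four blocks of size $3$ and two of size $2$ per oscillator, at every level.

### 6.2 Path structure

Consider the path of $r$ nodes $(a_i,b_i)$ given by
$$\dot a_i=0,\qquad \dot b_i=a_ib_{i-1}-b_i,\qquad b_0:=1,$$
with $X=\{x\in[-1,1]^{2r}:b_r\ge-1/2\}$. Again $\omega=n=2r$.

The glued sets of [1, Algorithm 2] and [6], and the improved sets of [1, Theorem 4], all have the form
$$S=\Big\{x\in X:\ x_I\in S_I\text{ for all }I\in\mathcal I,\quad \sum_{I\in\mathcal I}F_I(x_I)\ge0\Big\}. \tag{17}$$

**Proposition 2.** Suppose $|I|<n/2$ for all $I\in\mathcal I$. Then $\lambda(S\,\Delta\,M_+)\ge(4r)^{-r}$ for all Borel sets $S_I$ and all real Borel functions $F_I$.

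*Proof.* The cube $[-1,1]^{2r}$ is positively invariant, and
$$b_r(t)=a_1\cdots a_r\Big(1-e^{-t}\sum_{j<r}\frac{t^j}{j!}\Big)+e^{-t}\sum_{j<r}\frac{t^j}{j!}\,b_{r-j}(0)\prod_{i>r-j}a_i .$$
Fix $u\in[1-\frac1{4r},1]^r$ and $b\in[-\frac12,\frac12]^r$. Consider the $2^r$ points $(\pm u_1,\dots,\pm u_r,b)$, and call such a point even or odd according to its number of minus signs. Even points have $b_r(t)\ge-1/2$ for all $t$, so they lie in $M_+$. Odd points have $\lim_{t\to\infty} b_r(t)\le-3/4$, so they do not.

Suppose that $S$ classifies all these points correctly. Each $I$ misses some $a_i$. Changing the sign of this $a_i$ matches odd points with even points and preserves $x_I$. Hence the odd points satisfy all conditions $x_I\in S_I$. It follows that $F=\sum_IF_I$ is negative at all odd points and nonnegative at all even points. But the same matchings show that $F$ has equal sums over the two classes, a contradiction.

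So for each $(u,b)$ at least one of the points lies in $S\,\Delta\,M_+$. Integrating over $(u,b)$ gives the bound. ∎

Theorems 1–3 apply to this system. They avoid the obstruction by intersecting many additive inequalities.

### 6.3 Complete structure

The test family $\dot x=(x^\top Px-1)x$ on $[-1,1]^n$, with $P$ positive definite, is used in [7]. Its sparsity graph is complete, so $\omega=n$. The polynomial $s=x^\top Px-1$ satisfies $Ls=2s(s+1)$ and $Lx_i=sx_i$. The algebra of the constraint $1\pm x_i\geq0$ therefore lies in $\mathbb R[x_i,s]$. Hence $\rho\le2$ for every $n$.

## 7 Conclusion

The dimension of the largest subsystem is not a barrier to convergent sparse SOS approximation. Quadratic multipliers in two variables suffice for the ROA, MPI set and GA of every polynomial system, provided that many certificates are intersected. With one polynomial per constraint, $\omega$ can still be lowered to the observability rank for the MPI set and the GA.

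We have not tested the programs numerically, and the factor $e^{10dT}$ is likely to be pessimistic. For the MPI set and the GA, the quantitative bound concerns constraint violation on a growing horizon. We claim no rate in Hausdorff distance for them. Control systems remain open, because a control input can increase the variance and Step 1 of Proposition 1 then fails.

## Appendix: Proof of Theorem 4

*Block size.* Fix a graded monomial order. The dimension of $A_r$ equals the number of distinct leading exponents of its nonzero elements, and these exponents have degree at most $r$.

Polynomials with linearly independent leading exponents are algebraically independent, because distinct products of them have distinct leading exponents. So all leading exponents of $A$ lie in a subspace of dimension at most $\rho_l$. This subspace projects injectively to some $\rho_l$ coordinates. Hence $\dim A_r\le\binom{r+\rho_l}{\rho_l}$. Only indices $a<k$ occur in $\Sigma_k$, so there are $O(k)$ blocks.

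*The subsystem.* Let $K$ be the compact set of all $z\in[-1,1]^{\mathbb N}$ that have $z_0\ge0$ and satisfy every polynomial relation among the $u_a$. The map $\pi=(u_a)_{a\ge0}$ sends $X$ into $K$. Elements of $A$ define functions on $K$, and these are dense in $C(K)$ by the Stone–Weierstrass theorem. On them, $L$ acts as the derivation with $Lz_a=(a+1)d\,z_{a+1}$.

For $z\in K$ and $0\le t\le\tau:=1/(2d)$, put
$$\Phi_t(z)_a=\sum_{b\ge a}\binom ba(td)^{b-a}z_b .$$
This series and its $t$-derivative converge uniformly. We have $|\Phi_t(z)_a|\le2^{a+1}$ and $\partial_t\Phi_t(z)_a=(a+1)d\,\Phi_t(z)_{a+1}$.

Let $Z$ be the largest subset of $K$ with $\Phi_t(Z)\subset Z$ for all $t\le\tau$. It is closed, by continuity. For $x\in X$ and $t\le\tau$, we have $\pi(\varphi_t(x))=\Phi_t(\pi(x))$ as long as the solution exists. Indeed, each coordinate of both sides is analytic in $t$, with the same Taylor series at $0$.

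Restoring the index $l$, we claim that
$$M_+=\{x\in X:\ \pi_l(x)\in Z_l\text{ for all }l\}. \tag{18}$$
The set $\pi_l(M_+)$ is invariant, which gives one inclusion. If $x$ lies in the right-hand side, then $\pi_l(\varphi_t(x))\in Z_l$, and so $p_l(\varphi_t(x))\ge0$, for all $l$ and all $t\le\tau$ for which the solution exists. The solution thus stays in the compact set $X$, exists up to time $\tau$, and remains in the right-hand side. Iterating proves (18).

*Outer approximation.* Let $(v,w)$ be feasible for (16). Then $Lv\le v$ on $K$, so $v(\Phi_\tau(z))\le e^\tau v(z)$ for $z\in Z$. If $Z$ is nonempty, applying this at a minimizer of $v$ on $Z$ shows that the minimum is nonnegative. Hence $w\ge1$ on $Z$, and (18) gives $G_k\supset M_+$.

*The limiting value.* Let $c$ be the infimum of $\int_Xw\,d\lambda$ over all $v,w\in A$ for which $v-Lv$, $w$ and $w-v-1$ are nonnegative on $K$.

The quadratic module $\bigcup_k\Sigma_k$ of $A$ is Archimedean, since it contains every $1-u_a^2$. The real characters of $A$ that are nonnegative on it are the points of $K$. By Jacobi's representation theorem [17, Theorem 5.4.4], it contains every element of $A$ that is strictly positive on $K$. Replacing $(v,w)$ by $(v+\varepsilon,w+2\varepsilon)$ shows that the values of (16) tend to $c$.

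The pair $(v,w)=(1,3)$ is strictly feasible on $K$. Lagrange duality under Slater's condition [18, Section 8.6] therefore gives finite positive measures $\mu,\mu_0$ on $K$ with
$$\mu(v-Lv)=\mu_0(v)\quad\text{for }v\in A,\qquad \mu_0\le\pi_*(\lambda|_X),\qquad \mu_0(K)=c .$$

Let $\Phi^r_t$ be the series truncated at $b=r$. A termwise computation gives $L(\Phi_t^r)_a=\partial_t(\Phi_t^{r+1})_a$. For a polynomial $F$ in finitely many $z_a$, take $v=F\circ\Phi_t^r$ and let $r\to\infty$. This gives
$$\mu(F\circ\Phi_t)-\partial_t\,\mu(F\circ\Phi_t)=\mu_0(F\circ\Phi_t).$$
Integrating, we obtain
$$\mu(F)=e^{-t}\mu(F\circ\Phi_t)+\int_0^te^{-s}\mu_0(F\circ\Phi_s)\,ds\qquad\text{for }t\le\tau .$$

By Stone–Weierstrass, this is an identity between positive measures on $\prod_a[-2^{a+1},2^{a+1}]$. The first term shows that $\Phi_t(\operatorname{supp}\mu)\subset\operatorname{supp}\mu$, so $\operatorname{supp}\mu\subset Z$. The second term, together with continuity at $s=0$, shows that $\operatorname{supp}\mu_0\subset\operatorname{supp}\mu$. Thus $c\le\lambda(Y_l)$, where $Y_l=X\cap\pi_l^{-1}(Z_l)$.

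*Convergence.* We have $w_{l,k}\ge0$ on $X$ and $w_{l,k}\ge1$ on $Y_l$. Therefore
$$\lambda\big(\{x\in X:w_{l,k}\ge1\}\setminus Y_l\big)\le\int_Xw_{l,k}\,d\lambda-\lambda(Y_l)\longrightarrow0 .$$
Summing over $l$ and using (18) gives $\lambda(G_k\setminus M_+)\to0$. ∎
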